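# Self-tuning of a Separable Augmented Lagrangian Algorithm by secant ratios

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lenoir and Mahey proposed to move the scaling parameter of a separable Augmented Lagrangian algorithm towards the ratio of the last dual and primal displacements. They proved convergence for summable weights. We show that, with slowly vanishing weights, this ratio tunes the algorithm. Let $q$ be the smallest Lipschitz constant of the iteration map over a prescribed interval of parameters. On every monotone inclusion with a coupling subspace, a saturated form of the rule has linear rate at most $\sqrt{(1+q^2)/2}$. The original logarithmic rule satisfies the same estimate on a slightly smaller interval, with a logarithmic loss. After adding a safeguard, we obtain a similar comparison with the best error bound constant for Douglas-Rachford splitting at a unique solution. When one operator is strongly monotone and Lipschitz, a matrix form of the rule attains the optimized bound of Giselsson and Boyd with no asymptotic loss. In contrast, summable weights can fail to tune the algorithm, and constant weights can make it diverge on a strongly convex quadratic program.

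**Keywords:** Augmented Lagrangian, Decomposition, Adaptive scaling

## Introduction

The separable Augmented Lagrangian algorithm SALA is the Douglas-Rachford method [LM79] applied to a monotone operator and a coupling subspace [MOD95]. As with the Alternating Direction Method of Multipliers (ADMM), its speed depends on a scaling parameter $\lambda$, whose best value is rarely known.

Lenoir and Mahey [LM07] proposed to move $\lambda$, with a weight $\alpha_k$, towards the *secant ratio* $\|\Delta u\|/\|\Delta y\|$ of the last dual and primal displacements. In their experiments this largely removes the influence of the initial value. Their theory gives convergence when $\sum\alpha_k<\infty$. They also show that a matrix scaling equal to the Hessian at the solution gives the rate $1/2$, and a superlinear rate in the Peaceman-Rachford variant. They do not show that the adaptive rule approaches the speed of a well-chosen scaling.

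Related rules are now common in ADMM [HYW00, XFG17, LT19, MW24] and in linear programming [ADH+21], and the same question arises for them. Most convergence proofs require summable changes and treat adaptation as a perturbation. Optimal parameters are known for classes of problems [GB17, RTBG20], but they use the constants of the class.

The closest analysis we know is that of Xiao and Razaviyayn [XR26], who interpret such rules as online gradient steps on $\ln\lambda$. Assuming bounded iterates, they obtain an $O(K^{-1/2})$ bound on the best squared residual. Their regret concerns surrogate losses along the realized trajectory, and comparison with a run at a fixed parameter needs an additional stability assumption. Zhang, Gao and Udell [ZGU26] learn a preconditioner that acts outside the subproblems, when one term is smooth. Zaupa and Johansson [ZJ26] prove local superlinear convergence of a rule with one parameter per constraint.

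We prove here that the secant ratio finds a good scaling when $\alpha_k$ decreases to $0$ and $k\alpha_k\to\infty$. The argument rests on two facts. A step whose ratio pulls $\lambda$ *away* from a given value makes at least half of the progress guaranteed at that value. And a parameter confined to an interval must, in the long run, move away from that value as much as it moves towards it.

After recalling the algorithm in section 1, we treat a single parameter in section 2. Theorem 2.1 compares the rule with the best contraction factor *of the given problem*. It applies to every monotone inclusion with a coupling subspace, and the saturated rule loses a factor two in $1-q^2$. Theorem 2.2 compares a safeguarded rule with the best error bound constant for two arbitrary maximal monotone operators. It covers linear and convex quadratic programs with a unique primal-dual solution.

Section 3 deals with global scaling, when one operator is strongly monotone and Lipschitz. A matrix rule attains the rate that [GB17] obtains by optimizing the metric offline. It also attains the two ideal rates of [LM07] when the operator is $C^1$ near the solution and its Jacobian there is an admissible scaling.

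Section 4 shows that neither of the two regimes of weights used in [LM07] has these properties. For nonincreasing weights, the rate of Theorem 2.1 holds along a subsequence on every problem if and only if $\alpha_k\to0$ and $\sum\alpha_k=\infty$.

## 1 Separable problems and proximal decomposition

### 1.1 The problem

Let $T$ and $S$ be maximal monotone operators on $\mathbb R^n$. We look for $z=(y,u)$ such that

$$u\in T(y),\qquad -u\in S(y).\tag{P}$$

We speak of *subspace coupling* when $S$ is the normal cone to a subspace $\mathcal A$. The second condition then reads $(y,u)\in\mathcal A\times\mathcal A^\perp$.

The main example is the minimization of $\sum_{i=1}^pf_i(x_i)$ subject to $\sum_i g_i(x_i)=0$, with $f_i$ convex and $g_i$ affine with values in $\mathbb R^m$. Suppose that the functions $F_i(y_i)=\inf\{f_i(x_i):g_i(x_i)=y_i\}$ are proper and l.s.c. The optimality conditions are (P), with $T=\partial F_1\times\dots\times\partial F_p$ and $\mathcal A=\{y:\sum_iy_i=0\}$.

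### 1.2 Algorithm

A *scaling* is a symmetric positive definite matrix $\Lambda$. We write $\lambda$ in place of $\lambda I$. The scaled coordinates of $z$ are $(\hat y,\hat u)=(\Lambda^{1/2}y,\Lambda^{-1/2}u)$.

By Minty's theorem, $s_\Lambda(z)=\hat y+\hat u$ is a bijection from $gr(T)$ onto $\mathbb R^n$. By the same theorem, each $z\in gr(T)$ determines a unique $z'=(y',u')$ with $-u'\in S(y')$ and $\hat y'-\hat u'=\hat y-\hat u$. The *residual*

$$r_\Lambda(z)=\hat y-\hat y'=\hat u-\hat u'$$

vanishes exactly when $z$ solves (P). The Douglas-Rachford map

$$J_\Lambda:\ s_\Lambda(z)\mapsto s_\Lambda(z)-r_\Lambda(z)$$

is firmly nonexpansive [LM79].

**Algorithm 1** Proximal decomposition with variable scaling

Require: $z^0\in gr(T)$, $\Lambda_0$, $\omega\in(0,2]$. For $k=0,1,\dots$:

1. Compute $r^k=r_{\Lambda_k}(z^k)$.
2. Find $z^{k+1}\in gr(T)$ such that $s_{\Lambda_k}(z^{k+1})=s_{\Lambda_k}(z^k)-\omega r^k$.
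3. Compute $\Lambda_{k+1}$ from $\Lambda_k$ and $z^{k+1}-z^k$.

For a separable program and a block-diagonal scaling, step 1 is the coordination and step 2 consists of the $p$ subproblems. The choice $\omega=1$ gives SALA, and $\omega=2$ gives the Peaceman-Rachford variant.

With subspace coupling and a scalar parameter, let $\Pi$ and $\Pi^\perp$ be the projections on $\mathcal A$ and $\mathcal A^\perp$. Then

$$r_\lambda(z)=\Pi^\perp\hat y+\Pi\hat u,\qquad J_\lambda s_\lambda(z)=\Pi\hat y+\Pi^\perp\hat u.\tag{1}$$

For $\omega=1$ we thus recover Algorithm 6 of [LM07], where $z^k$ is denoted $(\tilde y^k,\tilde u^k)$. With a matrix scaling, the only difference is that we coordinate in the updated metric.

### 1.3 Two estimates

Let $(\xi,\eta)$ be the coordinates of $z^{k+1}-z^k$ scaled by $\Lambda_k$, and put

$$P=\langle\xi,\eta\rangle\ge0,\qquad r^+=r_{\Lambda_k}(z^{k+1}),\qquad d=r^+-r^k,\qquad R_k=\|r^k\|,\qquad R_k^+=\|r^+\|.$$

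Thus $\xi+\eta=-\omega r^k$. We assume throughout that $R_k>0$ for all $k$, since otherwise a solution has been found.

**Lemma 1.1.** *We have*

$$R_k^+\le\Big(1-\frac\omega2+\frac\omega2\,\frac{\|\xi-\eta\|}{\|\xi+\eta\|}\Big)R_k.\tag{2}$$

*If $\omega=1$, then*

$$R_k^2-(R_k^+)^2\ge2P+\|d\|^2.\tag{3}$$

*Proof.* The points $z'$ associated with $z^{k+1}$ and $z^k$ differ by $(\xi-d,\eta-d)$ in scaled coordinates. Monotonicity of $S$ gives $\langle\xi-d,\eta-d\rangle\le0$, that is, $\|\omega r^k+2d\|\le\|\xi-\eta\|$. Since $r^+=(1-\omega/2)r^k+(\omega r^k+2d)/2$, we get (2).

For $\omega=1$ the same inequality reads $P+\langle d,r^k\rangle+\|d\|^2\le0$. The left side of (3) equals $-2\langle d,r^k\rangle-\|d\|^2$, so (3) follows. □

**Lemma 1.2.** *If $e^{-h}\Lambda\preceq\Lambda'\preceq e^h\Lambda$ and $z\in gr(T)$, then $\|r_{\Lambda'}(z)\|\le e^{h/2}\|r_\Lambda(z)\|$. If both scalings are scalar, then also $\|r_{\Lambda'}(z)-r_\Lambda(z)\|\le(e^{h/2}-1)\|r_\Lambda(z)\|$.*

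*Proof.* Write $r,r'$ for the two residuals, and let $B=\Lambda'^{1/2}\Lambda^{-1/2}$. In coordinates scaled by $\Lambda'$, the two points associated with $z$ differ from $z$ by $(Br,B^{-\top}r)$ and $(r',r')$. Monotonicity of $S$ gives $\langle Br-r',B^{-\top}r-r'\rangle\le0$, or

$$\big\|r'-\tfrac12(B+B^{-\top})r\big\|\le\big\|\tfrac12(B-B^{-\top})r\big\|.$$

The singular values of $B$ lie in $[e^{-h/2},e^{h/2}]$. Hence the two matrices above have norms at most $\cosh(h/2)$ and $\sinh(h/2)$. In the scalar case the first is a number in $[1,\cosh(h/2)]$. Both claims follow. □

All our scalings will have their eigenvalues in a fixed interval $[\underline\gamma,\bar\gamma]\subset(0,\infty)$. We set

$$\ell=\ln(\bar\gamma/\underline\gamma),$$

and assume $\ell\ge2$. Since $\|\xi\|^2+\|\eta\|^2\le\omega^2R_k^2$, geometric decay of $R_k$ implies that $z^k$ converges to a solution at the same rate.

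## 2 Single parameter update

In this section $\omega=1$, $\Lambda_k=\lambda_kI$ and $\theta_k=\ln\lambda_k$.

### 2.1 Updating rules

Define the secant ratio and its saturated form by

$$\gamma_k=\frac{\|u^{k+1}-u^k\|}{\|y^{k+1}-y^k\|}\in[0,+\infty],\qquad g_k=\tanh\ln\frac{\gamma_k}{\lambda_k}=\frac{\|\eta\|^2-\|\xi\|^2}{\|\eta\|^2+\|\xi\|^2}.$$

Let $[\,\cdot\,]$ be the projection on $[\underline\gamma,\bar\gamma]$, and let $\alpha_k\in[0,1]$. We consider three rules:

$$\lambda_{k+1}=(1-\alpha_k)\lambda_k+\alpha_k[\gamma_k],\tag{A}$$

$$\lambda_{k+1}=\lambda_k^{1-\alpha_k}[\gamma_k]^{\alpha_k},\tag{L}$$

$$\lambda_{k+1}=[\lambda_ke^{\alpha_kg_k}].\tag{S}$$

The additive rule (A) and the logarithmic rule (L) are those of [LM07]. The saturated rule (S) agrees with them to first order near $\gamma_k=\lambda_k$, inside the interval. Our positive results concern (S) and (L), with the following notation.

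| Rule | Signal $h_k$ | Constant $H$ | Comparison interval $\mathcal I$ |
|---|---|---|---|
| (S) | $g_k$ | $1$ | $[\underline\gamma,\bar\gamma]$ |
| (L) | $\ln([\gamma_k]/\lambda_k)$ | $\ell$ | $[e\underline\gamma,\bar\gamma/e]$ |

In both cases $|h_k|\le H$, and $\theta_{k+1}$ is the projection of $\theta_k+\alpha_kh_k$ on $[\ln\underline\gamma,\ln\bar\gamma]$. By Lemma 1.2,

$$R_{k+1}^2\le e^{H\alpha_k}(R_k^+)^2.\tag{4}$$

We write $A_K=\sum_{k<K}\alpha_k$.

**Assumption 2.1.** *The weights are nonincreasing, $\alpha_k\to0$ and $k\alpha_k\to+\infty$.*

For instance, one may take $\alpha_k=(k+1)^{-1/2}$.

### 2.2 A balance lemma

Fix a value $\lambda^\sharp\in\mathcal I$, unknown to the algorithm. Put $\delta_k=\ln(\lambda_k/\lambda^\sharp)$ and

$$\sigma_k=\frac{1+g_k\tanh\delta_k}{2}=\frac{e^{-\delta_k}\|\xi\|^2+e^{\delta_k}\|\eta\|^2}{2\cosh\delta_k\,(\|\xi\|^2+\|\eta\|^2)}\in[0,1].\tag{5}$$

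Thus $\sigma_k\ge1/2$ when the ratio pulls $\lambda_k$ away from $\lambda^\sharp$. We bound the mean of $\sigma_k$ by the summation used for online gradient descent [Zin03].

**Lemma 2.1.** *For rule (S) or (L) with positive nonincreasing weights,*

$$\bar\sigma_K:=\frac1K\sum_{k<K}\sigma_k\ge\frac{1-\varepsilon_K}{2H},\qquad\text{where }\ \varepsilon_K=\frac{\ell}{K\alpha_{K-1}}+\frac{H^2A_K}{2K}.$$

*Under Assumption 2.1, $\varepsilon_K\to0$.*

*Proof.* We first check that

$$2H\sigma_k\ge1+h_k\tanh\delta_k.\tag{6}$$

For (S) this is an equality. For (L), suppose $\delta_k\ge0$; the other case is symmetric. Then $\lambda_k\ge e\underline\gamma$. Let $x=\ln(\gamma_k/\lambda_k)$.

- If $x\le-1$, then $1+h_k\le0$.
- If $-1\le x\le0$, then $h_k=x\le g_k$.
- If $x\ge0$, then $1+h_k\le\ell$ and $g_k\ge0$.

In each case $1+h_k\le\ell(1+g_k)$. We combine this inequality and $1\le\ell$ with coefficients $\tanh\delta_k$ and $1-\tanh\delta_k$, and obtain (6).

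Now let $\Phi_k=\ln\cosh\delta_k\in[0,\ell]$. The projection does not increase $|\delta|$, and $(\ln\cosh)''\le1$. Hence

$$\Phi_{k+1}\le\Phi_k+\alpha_kh_k\tanh\delta_k+H^2\alpha_k^2/2.$$

Together with (6), this gives

$$2H\sigma_k\ge1+\frac{\Phi_{k+1}-\Phi_k}{\alpha_k}-\frac{H^2\alpha_k}2.\tag{7}$$

It remains to sum (7), using

$$\sum_{k<K}\frac{\Phi_k-\Phi_{k+1}}{\alpha_k}\le\frac{\Phi_0}{\alpha_0}+\sum_{k=1}^{K-1}\Phi_k\Big(\frac1{\alpha_k}-\frac1{\alpha_{k-1}}\Big)\le\frac{\ell}{\alpha_{K-1}}.\qquad\square$$

### 2.3 Comparison with the best contraction factor

Let $q(\lambda)\le1$ be the Lipschitz constant of $J_\lambda$ for the given problem, and let $q_*=\inf_{\lambda\in\mathcal I}q(\lambda)$.

**Proposition 2.1.** *With subspace coupling,*

$$(R_k^+)^2\le\Big(1-\sigma_k\big(1-q(\lambda^\sharp)^2\big)\Big)R_k^2.$$

*Proof.* Write $c=1-q(\lambda^\sharp)^2$ and $\delta=\delta_k$. Scaled by $\lambda^\sharp$, the difference $z^{k+1}-z^k$ has coordinates $(\xi^\sharp,\eta^\sharp)=(e^{-\delta/2}\xi,e^{\delta/2}\eta)$. By (1) and the definition of $q$,

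$$\|\Pi\xi^\sharp\|^2+\|\Pi^\perp\eta^\sharp\|^2\le(1-c)\|\xi^\sharp+\eta^\sharp\|^2.$$

Since $\langle\xi^\sharp,\eta^\sharp\rangle=P$, this can be written

$$c\big(e^{-\delta}\|\xi\|^2+e^{\delta}\|\eta\|^2\big)\le2(1-c)P+e^{-\delta}\|\Pi^\perp\xi\|^2+e^{\delta}\|\Pi\eta\|^2.$$

Formula (1) also gives $\|d\|^2=\|\Pi^\perp\xi\|^2+\|\Pi\eta\|^2$. We divide by $2\cosh\delta$, which exceeds $1$, $e^{\delta}$ and $e^{-\delta}$, and use (5):

$$c\,\sigma_k\big(\|\xi\|^2+\|\eta\|^2\big)\le2(1-c)P+\|d\|^2.$$

Adding $2c\sigma_kP\le2cP$ gives $c\,\sigma_kR_k^2\le2P+\|d\|^2$. We conclude by (3). □

**Theorem 2.1.** *Consider (P) with subspace coupling, and use rule (S) or (L) with positive nonincreasing weights. For every $K\ge1$,*

$$R_K^2\le R_0^2\,e^{HA_K}\Big(1-(1-\varepsilon_K)\frac{1-q_*^2}{2H}\Big)^K.\tag{8}$$

*In particular, under Assumption 2.1,*

$$\limsup_{k\to\infty}R_k^{2/k}\le1-\frac{1-q_*^2}{2H}.$$

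*For rule (S), the right side is $(1+q_*^2)/2$.*

*Proof.* Proposition 2.1, inequality (4) and the arithmetic-geometric mean inequality give

$$R_K^2\le R_0^2\,e^{HA_K}\Big(1-\bar\sigma_K\big(1-q(\lambda^\sharp)^2\big)\Big)^K.\tag{9}$$

We apply Lemma 2.1 and let $q(\lambda^\sharp)$ tend to $q_*$. Under Assumption 2.1, both $\varepsilon_K$ and $A_K/K$ tend to $0$. □

Every contraction estimate for $J_\lambda$ is an upper bound on $q(\lambda)$, whether it comes from curvature or from the geometry of the coupling. Rule (S) inherits all these estimates at their best parameter in $\mathcal I$, with a factor two lost in $1-q^2$. It does not need to know which of them applies.

**Remark 2.1.** The cost of tuning is logarithmic in $\bar\gamma/\underline\gamma$. Take rule (S) with $\alpha_k=\min(1,4\ell/(k+1))$. For $K\ge4\ell$, (8) gives

$$R_K^2\le R_0^2\exp\Big(5\ell(1+\ln K)-\tfrac38(1-q_*^2)K\Big).$$

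**Remark 2.2.** The rate cannot be replaced by $q_*$. For $T=I$, $\mathcal A=\mathbb R^n$ and $\lambda_0=1$, the parameter never moves and the rate is $1/2$, whereas $q(\lambda)=\lambda/(1+\lambda)$. We do not know whether the factor two is sharp. Note also that the comparison is with a Lipschitz constant, which for an affine map may exceed the spectral radius.

### 2.4 Comparison with the best error bound

For a linear program, $J_\lambda$ is in general not a strict contraction, and linear convergence comes from an error bound. We now allow any maximal monotone $S$.

Let $z^*$ be a solution and $s^*=s_\lambda(z^*)$. Define $\chi(\lambda)$ as the infimum of the constants $\chi$ such that

$$\|s-s^*\|\le\chi\|s-J_\lambda s\|\quad\text{whenever }\|s-J_\lambda s\|\text{ is small enough}.\tag{10}$$

Put $\chi_*=\inf_{\lambda\in\mathcal I}\chi(\lambda)$. If $\chi_*$ is finite, the solution is unique. The converse holds when $T$ and $S$ are polyhedral, because polyhedral multifunctions are locally upper Lipschitz [Rob81]. At a fixed parameter, firm nonexpansiveness and (10) give the classical estimate $\limsup R_k^{2/k}\le1-\chi(\lambda)^{-2}$.

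Since (10) is local, we add a safeguard. If $n_k$ updates have been accepted before iteration $k$, the next one is accepted only if

$$R_k^+\le R_0/(n_k+1).\tag{11}$$

Otherwise we keep $\lambda_{k+1}=\lambda_k$.

**Theorem 2.2.** *Suppose that (P) has a solution. Use rule (S) or (L) with Assumption 2.1 and safeguard (11). Then $R_k\to0$. If $\chi_*<\infty$, only finitely many updates are refused, and*

$$\limsup_{k\to\infty}R_k^{2/k}\le1-\frac1{H^2(2\chi_*+1)^2}.$$

So rule (S) satisfies the classical estimate with the constant $2\chi_*+1$.

*Proof.* **The safeguard.** At a fixed parameter the residual decreases to $0$, so infinitely many updates are accepted. By (4) and (11), $R_k\le e^{H/2}R_0/j$ between the $j$-th accepted update and the next one. Hence $R_k\to0$.

Fix $\lambda^\sharp\in\mathcal I$ and a finite $\chi>\chi(\lambda^\sharp)$. By Lemma 1.2, the bound (10) at $\lambda^\sharp$ applies to $z^k$ for all large $k$. For $z\in gr(T)$,

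$$\|s_\lambda(z)-s_\lambda(z^*)\|^2=\lambda\|y-y^*\|^2+\lambda^{-1}\|u-u^*\|^2+2\langle y-y^*,u-u^*\rangle,$$

and the three terms are nonnegative. Therefore $E_k=\|s_{\lambda_k}(z^k)-s_{\lambda_k}(z^*)\|$ satisfies, for large $k$,

$$R_k\le E_k\le e^{\ell}\chi R_k,\qquad E_{k+1}^2\le e^{H\alpha_k}(E_k^2-R_k^2).$$

As $\alpha_k\to0$, the sequence $R_k$ decays geometrically. Since $n_k\le k$, condition (11) eventually always holds. After discarding finitely many iterations, we may assume that all updates are accepted and that (10) applies to all iterates.

**A weighted error.** We use a cross term between error and residual, as in hypocoercivity estimates [Vil09]. For an iterate $z$ and a parameter $\lambda$, put $\delta=\ln(\lambda/\lambda^\sharp)$. Let $(Y,U)$ and $(Y^\sharp,U^\sharp)$ be the coordinates of $z-z^*$ scaled by $\lambda$ and by $\lambda^\sharp$. Define

$$V_\lambda(z)=\frac{e^{-\delta}Y+e^{\delta}U}{2\cosh\delta}=\frac{e^{-\delta/2}Y^\sharp+e^{\delta/2}U^\sharp}{2\cosh\delta}.$$

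Using successively $\langle Y^\sharp,U^\sharp\rangle\ge0$, the bound (10) and Lemma 1.2, we get

$$\|V_\lambda(z)\|\le\frac{e^{|\delta|/2}\|Y^\sharp+U^\sharp\|}{2\cosh\delta}\le\frac{e^{|\delta|}}{2\cosh\delta}\,\chi\|r_\lambda(z)\|\le\chi\|r_\lambda(z)\|.\tag{12}$$

Write $V=V_{\lambda_k}(z^k)$ and $V^+=V_{\lambda_k}(z^{k+1})$, and set

$$C_k=\frac{\langle V,r^k\rangle}{R_k^2},\qquad C_k^+=\frac{\langle V^+,r^+\rangle}{(R_k^+)^2},\qquad D_k=1-\frac{(R_k^+)^2}{R_k^2}.$$

By (12), $|C_k|\le\chi$ and $|C_k^+|\le\chi$.

We claim that $C_{k+1}-C_k^+=O(\alpha_k)$. The vector $V_\lambda(z^{k+1})$ is a combination of $y^{k+1}-y^*$ and $u^{k+1}-u^*$ with coefficients smooth in $\lambda$, and these two vectors are $O(R_k^+)$. Passing from $\lambda_k$ to $\lambda_{k+1}$ therefore changes it by $O(\alpha_kR_k^+)$. By Lemma 1.2 the same is true of the residual, which proves the claim.

**One step.** Since $r^k=-(\xi+\eta)$, formula (5) gives

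$$-\langle V^+-V,r^k\rangle=\sigma_k\big(\|\xi\|^2+\|\eta\|^2\big)+P\ge\sigma_kR_k^2-P.$$

The left side equals $\langle V,r^k\rangle-\langle V^+,r^+\rangle+\langle V^+,d\rangle$. By (3), $P\le D_kR_k^2/2$ and $\|d\|\le\sqrt{D_k}\,R_k$. By (12), $\|V^+\|\le\chi R_k$. Dividing by $R_k^2$, we obtain

$$\sigma_k\le C_k-(1-D_k)C_k^++\frac{D_k}2+\chi\sqrt{D_k}\le C_k-C_k^++\Big(\chi+\frac12\Big)D_k+\chi\sqrt{D_k}.$$

**Averaging.** Let $\bar D_K$ be the mean of $D_0,\dots,D_{K-1}$. The sum of the terms $C_k-C_k^+$ is $O(1+A_K)=o(K)$. Lemma 2.1 and the concavity of the square root give

$$\frac1{2H}-o(1)\le\Big(\chi+\frac12\Big)\bar D_K+\chi\sqrt{\bar D_K}.$$

The function $x\mapsto(\chi+\frac12)x^2+\chi x$ increases on $\mathbb R_+$. At $x_0=1/(H(2\chi+1))$ its value is $x_0(\chi+\frac1{2H})\le\frac1{2H}$. Hence $\liminf\bar D_K\ge x_0^2$.

By (4), $R_K^2\le R_0^2e^{HA_K}(1-\bar D_K)^K$. We conclude by letting $\chi$ tend to $\chi_*$. □

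## 3 Global scaling

In this section $S$ is any maximal monotone operator and $\omega\in(0,2]$.

### 3.1 Updating rule

We split the coordinates into blocks and group the blocks into classes. All blocks of class $j$ have size $m_j$ and share a matrix $\Lambda^{(j)}$. Let $\mathcal M$ be the set of the resulting block-diagonal scalings with eigenvalues in $[\underline\gamma,\bar\gamma]$, and let $\nu=\sum_jm_j$. This covers the families considered in [LM07]:

- a single parameter ($\nu=1$);
- one parameter per subproblem ($\nu=p$);
- one matrix common to all subproblems ($\nu=m$);
- one parameter per component, or one matrix per subproblem ($\nu=pm$).

At iteration $k$ we set

$$G_k^{(j)}=\frac{\sum_{b\in\text{class }j}(\eta_b\eta_b^\top-\xi_b\xi_b^\top)}{\|\xi\|^2+\|\eta\|^2},\qquad\Lambda_{k+1}^{(j)}=\Big[(\Lambda_k^{(j)})^{1/2}\exp\big(\alpha_kG_k^{(j)}\big)(\Lambda_k^{(j)})^{1/2}\Big],\tag{G}$$

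where $[\,\cdot\,]$ projects the eigenvalues on $[\underline\gamma,\bar\gamma]$.

For $\nu=1$ this is rule (S). For a class with a scalar parameter, $G_k^{(j)}$ is the saturated secant ratio of the class, multiplied by its share of $\|\xi\|^2+\|\eta\|^2$. This factor is absent from the subproblem and component rules of [LM07], and we claim nothing about those rules.

Rule (G) is a normalized gradient step on $\|\Delta y\|_\Lambda^2+\|\Delta u\|_{\Lambda^{-1}}^2$. Li [Li18] uses this criterion to precondition stochastic gradient methods. Regret bounds have been turned into convergence rates for smooth minimization in [JJM23, GCYU25].

### 3.2 Convergence rate

Let $\rho(\Lambda)$ be the Lipschitz constant of the scaled reflection $\hat y+\hat u\mapsto\hat y-\hat u$ of $T$. We have $\rho(\Lambda)<1$ exactly when $T$ is strongly monotone and Lipschitz. By (2), a fixed scaling gives the rate $1-\frac\omega2+\frac\omega2\rho(\Lambda)$. Giselsson and Boyd [GB17] show that this estimate is tight on the class of smooth strongly convex problems, and choose $\Lambda$ offline to minimize it.

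For $(\Delta y,\Delta u)=z^{k+1}-z^k$, define

$$v_k(\Lambda)=\ln\frac{\|\Delta y\|_\Lambda^2+\|\Delta u\|_{\Lambda^{-1}}^2}{2\langle\Delta y,\Delta u\rangle}\ge0.$$

Expanding the squares shows that

$$\frac{\|\xi-\eta\|^2}{\|\xi+\eta\|^2}=\tanh\frac{v_k(\Lambda_k)}2,\qquad\tanh\frac{v_k(\Lambda)}2\le\rho(\Lambda)^2.\tag{13}$$

**Lemma 3.1.** *Let $T$ be strongly monotone and Lipschitz, and use rule (G) with positive nonincreasing weights. For every $\Lambda\in\mathcal M$,*

$$\frac1K\sum_{k<K}\big(v_k(\Lambda_k)-v_k(\Lambda)\big)\le\varepsilon'_K:=\frac{\nu\ell^2}{2K\alpha_{K-1}}+\frac{(1+\ell\sqrt\nu)A_K}{2K}.$$

*Proof.* Put $W=\Lambda_k^{-1/2}\Lambda\Lambda_k^{-1/2}$ and $L_k=\ln W$. We use the inner product $\langle G,L\rangle=\sum_j\operatorname{tr}(G^{(j)}L^{(j)})$, for which $\|G_k\|\le1$. Jensen's inequality in an eigenbasis of $W$ gives

$$v_k(\Lambda)-v_k(\Lambda_k)=\ln\frac{\xi^\top W\xi+\eta^\top W^{-1}\eta}{\|\xi\|^2+\|\eta\|^2}\ge\frac{\xi^\top L_k\xi-\eta^\top L_k\eta}{\|\xi\|^2+\|\eta\|^2}=-\langle G_k,L_k\rangle.\tag{14}$$

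We equip the product of the positive definite cones with its affine-invariant distance, so that $\operatorname{dist}(\Lambda_k,\Lambda)=\|L_k\|$. We use three known facts.

- This space is a Hadamard manifold with sectional curvature at least $-1$ [Bha07, CB23].
- We have $\operatorname{dist}(X,X')\ge\|\ln X-\ln X'\|$, with equality when $X$ and $X'$ commute [Bha07, chapter 6].
- In such a manifold, a geodesic triangle with sides $a,b,c$ and angle $\varphi$ opposite to $a$ satisfies $a^2\le(c\coth c)\,b^2+c^2-2bc\cos\varphi$ [ZS16, Lemma 5].

Geodesics are weighted geometric means, which are monotone in both arguments. So $\mathcal M$ is geodesically convex, and its diameter is at most $\ell\sqrt\nu$. By the second fact, $[\,\cdot\,]$ is the nearest point projection on $\mathcal M$. It is therefore nonexpansive.

Before this projection, (G) is a geodesic step of length $\alpha_k\|G_k\|$. The third fact and $c\coth c\le1+c$ give

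$$\operatorname{dist}(\Lambda_{k+1},\Lambda)^2\le\operatorname{dist}(\Lambda_k,\Lambda)^2-2\alpha_k\langle G_k,L_k\rangle+(1+\ell\sqrt\nu)\alpha_k^2.$$

We divide by $2\alpha_k$, sum by parts as in Lemma 2.1, and use (14). □

**Theorem 3.1.** *Let $T$ be strongly monotone and Lipschitz, and let $\rho_*=\inf_{\Lambda\in\mathcal M}\rho(\Lambda)$. With rule (G) and positive nonincreasing weights,*

$$R_K\le R_0\,e^{A_K/2}\Big(1-\frac\omega2+\frac\omega2\sqrt{\rho_*^2+(1-\rho_*^2)\varepsilon'_K}\Big)^K.$$

*Under Assumption 2.1, $z^k$ converges to the solution $z^*$ and*

$$\limsup_{k\to\infty}R_k^{1/k}\le1-\frac\omega2+\frac\omega2\rho_*.$$

*If moreover $T$ is $C^1$ near $y^*$ and $\nabla T(y^*)\in\mathcal M$, this upper limit is at most $1-\omega/2$. The rate is then at most $1/2$ for $\omega=1$, and convergence is R-superlinear for $\omega=2$.*

*Proof.* Nonexpansiveness of the projection gives $\operatorname{dist}(\Lambda_{k+1},\Lambda_k)\le\alpha_k$. Hence $R_{k+1}\le e^{\alpha_k/2}R_k^+$ by Lemma 1.2.

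The function $\psi(v)=1-\frac\omega2+\frac\omega2\sqrt{\tanh(v/2)}$ is increasing and concave on $\mathbb R_+$. By (2) and (13), $R_k^+\le\psi(v_k(\Lambda_k))R_k$. The arithmetic-geometric mean inequality, Jensen's inequality and Lemma 3.1 give, for every $\Lambda\in\mathcal M$,

$$R_K\le R_0\,e^{A_K/2}\,\psi\Big(\varepsilon'_K+\frac1K\sum_{k<K}v_k(\Lambda)\Big)^K.\tag{15}$$

Define $v$ by $\tanh(v/2)=\rho^2$, where $\rho=\rho(\Lambda)$. By (13), $v_k(\Lambda)\le v$. Concavity gives

$$\tanh\frac{v+\varepsilon}2\le\rho^2+(1-\rho^4)\frac\varepsilon2\le\rho^2+(1-\rho^2)\varepsilon.$$

Letting $\rho$ tend to $\rho_*$ proves the first bound. Under Assumption 2.1, $\varepsilon'_K$ and $A_K/K$ tend to $0$. This proves the second bound, and convergence follows because $\rho_*<1$.

For the last assertion take $\Lambda=\nabla T(y^*)$. Since $y^k\to y^*$, we have $\Delta u=\Lambda\Delta y+o(\|\Delta y\|)$, so $v_k(\Lambda)\to0$. The argument of $\psi$ in (15) then tends to $0$. □

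**Remark 3.1.** Suppose that each $F_i$ is $\mu_i$-strongly convex with an $L_i$-Lipschitz gradient, and that $\sqrt{\mu_iL_i}\in[\underline\gamma,\bar\gamma]$. Use one parameter per subproblem. The standard inequality

$$(\mu_i+L_i)\langle\Delta y_i,\Delta u_i\rangle\ge\mu_iL_i\|\Delta y_i\|^2+\|\Delta u_i\|^2,$$

with the parameters $\sqrt{\mu_iL_i}$, gives $\rho_*\le(\sqrt\kappa-1)/(\sqrt\kappa+1)$, where $\kappa=\max_iL_i/\mu_i$. Under Assumption 2.1, SALA with rule (G) therefore has rate at most $\sqrt\kappa/(\sqrt\kappa+1)$. This bound does not depend on the relative scales of the subproblems.

## 4 Two examples: on the choice of the weights

We return to a single parameter, with $\omega=1$ and no safeguard. The experiments of [LM07] use either $\alpha_k=k^{-10/9}$, or $\alpha_k=1$ at every third iteration and $0$ otherwise. We examine these two regimes in turn.

### 4.1 First example: summable weights

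**Proposition 4.1.** *Use rule (S) or (L) with $\sum\alpha_k<\infty$. There is a smooth strongly convex problem in one variable, with $q_*\le1/2$, on which $\lim R_k^{1/k}$ is arbitrarily close to $(1+e^{1-\ell})^{-1}$ for suitable initial values.*

*Proof.* Take $\mathcal A=\mathbb R$ and $\lambda^\sharp=e\underline\gamma$. Let $T$ be odd, continuous and piecewise linear, with slope $\lambda^\sharp$ on $[-1,1]$ and slope $\bar\gamma$ elsewhere. The iteration is

$$y^{k+1}+T(y^{k+1})/\lambda_k=y^k,$$

and $q(\lambda^\sharp)=1/2$.

Start from $\lambda_0=\bar\gamma$ and $y^0=2^{k_0}$. By induction, for $k<k_0$ we have $y^{k+1}\ge y^k/2\ge1$ and $\gamma_k=\lambda_k=\bar\gamma$. Hence $\lambda_k$ converges to a limit

$$\lambda_\infty\ge\bar\gamma\exp\Big(-H\sum_{k\ge k_0}\alpha_k\Big).$$

The iterates decrease to $0$. Eventually $y^{k+1}=y^k/(1+\lambda^\sharp/\lambda_k)$ and $R_k=\lambda^\sharp y^k/\sqrt{\lambda_k}$. Thus $R_k^{1/k}\to(1+\lambda^\sharp/\lambda_\infty)^{-1}$, and it suffices to take $k_0$ large. □

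### 4.2 Second example: weights that do not vanish

We call the weights *persistent* if, for some $a>0$ and some integer $k_1$, every $k_1$ consecutive weights include one that is at least $a$. With such weights the rule can resonate with the spiralling motion of the iterates.

**Theorem 4.1.** *Fix $[\underline\gamma,\bar\gamma]$, persistent weights, and one of the rules (A), (L), (S). There are a symmetric positive definite $2\times2$ matrix $Q$ and a line $\mathcal A$ such that, for $T=Q$, the residual $R_k$ grows geometrically from every $z^0\ne0$ and every $\lambda_0\in[\underline\gamma,\bar\gamma]$.*

*Proof.* We use two properties shared by the three rules.

(i) The new parameter is continuous in $(\lambda_k,\alpha_k,\gamma_k)$, with $\gamma_k\in[0,+\infty]$. It is at least $\lambda_k$ if $\gamma_k\ge\lambda_k$, and at most $\lambda_k$ if $\gamma_k\le\lambda_k$.

(ii) By persistence, there is an integer $N_0$ such that $N_0$ consecutive ratios above $2\bar\gamma$ bring $\theta$ above $\ln\bar\gamma-\ell/4$. Likewise, $N_0$ consecutive ratios below $\underline\gamma/2$ bring $\theta$ below $\ln\underline\gamma+\ell/4$.

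Identify $\mathbb R^2$ with $\mathbb C$, and let $\mathcal A$ be the real axis. For a small angle $t>0$ and $\epsilon\ge0$, define

$$gr(T_\epsilon)=\big\{\big(e^{it}(Y+i\epsilon U),\ e^{it}(\epsilon Y+iU)\big):\ Y,U\in\mathbb R\big\}.$$

For $\epsilon>0$, $T_\epsilon$ is symmetric with eigenvalues $\epsilon$ and $1/\epsilon$. The operator $T_0$ is the normal cone to a line. In all cases the only solution is $0$. We represent $z^k$ by $(Y_k,U_k)$ and set

$$\mathcal E_k=\lambda_kY_k^2+U_k^2/\lambda_k.$$

**One step for $\epsilon=0$.** Let $w$ and $w^+$ be the values of $\sqrt{\lambda_k}\,Y+iU/\sqrt{\lambda_k}$ at $z^k$ and $z^{k+1}$. Formula (1) gives $w^+=\cos t\;e^{-it}w$, so $w^+-w=-i\tan t\;w^+$. Put $\tau_k=\ln|U_k/Y_k|\in[-\infty,+\infty]$. Then

$$\ln\frac{\gamma_k}{\lambda_k}=\theta_k-\tau_{k+1},\qquad\mathcal E_{k+1}=M_k\cos^2t\;\mathcal E_k,\qquad M_k=\frac{\cosh(\theta_{k+1}-\tau_{k+1})}{\cosh(\theta_k-\tau_{k+1})}.\tag{16}$$

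When $\tau_{k+1}$ is infinite, $M_k$ is understood as a limit. By (i), the update moves $\theta$ away from $\tau_{k+1}$. Hence $M_k\ge1$ at every step.

**A quarter turn.** Up to a positive factor, each step is a rotation by $-t$ conjugated by a positive diagonal matrix from a fixed compact set. So $(Y_k,U_k)$ turns clockwise by an angle between $c_1t$ and $c_2t$, where $c_1,c_2>0$ depend only on $\underline\gamma$ and $\bar\gamma$.

Call *passage* the consecutive iterates lying in one quadrant, with the exit axis included. A complete passage has length of order $1/t$. Along it $\tau$ is monotone, and it decreases and increases in alternate passages.

For small $t$, the last $N_0$ iterates of a complete passage are close to the exit axis. By (16), the corresponding ratios are above $2\bar\gamma$ if $\tau$ decreases, and below $\underline\gamma/2$ if $\tau$ increases.

Consider a complete passage with decreasing $\tau$ that follows another complete passage. By (ii), it is entered with $\theta\le\ln\underline\gamma+\ell/4$ and left with $\theta\ge\ln\bar\gamma-\ell/4$. Let $j$ be its first step with $\tau_{j+1}<\theta_j$. Until that step $\theta$ has not increased. From that step on, $\theta$ does not decrease and $\tau_{k+1}<\theta_j$. Convexity of $\ln\cosh$ then gives

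$$M_k\ge\frac{\cosh(\theta_{k+1}-\theta_j)}{\cosh(\theta_k-\theta_j)}.$$

These quotients telescope, so the product of the $M_k$ over the passage is at least $\cosh(\ell/2)>1$. The case of increasing $\tau$ is symmetric.

The product of the factors $\cos^2t$ over a passage tends to $1$ as $t\to0$. We fix $t$ so small that every complete passage except the first multiplies $\mathcal E$ by at least a fixed number greater than $1$. Passages have bounded length, and each step multiplies $\mathcal E$ by at least $\cos^2t$. Hence there is an integer $N$ such that

$$\mathcal E_{k+N}\ge4\,\mathcal E_k.$$

This holds for all $(Y_k,U_k)\ne0$, all $\lambda_k\in[\underline\gamma,\bar\gamma]$, and all strings of $N$ weights satisfying the persistence condition.

**Perturbation.** The rules are unchanged when $(Y,U)$ is multiplied by a positive number. We may therefore restrict $(Y_k,U_k)$ to the unit circle, and the data just listed then form a compact set. For small $\epsilon$ the iterates and their differences do not vanish. By (i), $\mathcal E_{k+N}/\mathcal E_k$ is thus continuous in these data and in $\epsilon$.

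Consequently, for some $\epsilon>0$, we have $\mathcal E_{k+N}\ge2\mathcal E_k$ for all $k$. Take $Q=T_\epsilon$. The residual is an injective linear function of $(Y,U)$, continuous in $\lambda$, so $R_k^2$ is bounded below by a positive multiple of $\mathcal E_k$. □

**Remark 4.1.** The example embeds in a separable program with $p=m=2$. Let $C=\operatorname{diag}(1,-1)$, and take the Hessians $Q$ and $CQC$ with the coupling $y_1+y_2=0$. The relations $y_2=-Cy_1$ and $u_2=-Cu_1$ are preserved by SALA. From such a starting point, $(y_1,u_1)$ follows the diverging iteration above.

### 4.3 The weights that tune the algorithm

**Theorem 4.2.** *Let $\ell\ge5$, and use rule (S) or (L) with nonincreasing weights in $[0,1]$. The following are equivalent:*

*(a) $\alpha_k\to0$ and $\sum_k\alpha_k=+\infty$.*

*(b) For every problem with subspace coupling and all initial values,*

$$\liminf_{k\to\infty}R_k^{2/k}\le1-\frac{1-q_*^2}{2H}.$$

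*Proof.* Assume (a) and fix $\lambda^\sharp\in\mathcal I$. Multiplying (7) by $\alpha_k$ and summing gives

$$2H\sum_{k<K}\alpha_k\sigma_k\ge A_K-\ell-\frac{H^2}2\sum_{k<K}\alpha_k^2=(1-o(1))A_K.\tag{17}$$

Suppose that $\limsup\bar\sigma_K<\beta<1/(2H)$. The partial sums of $\sigma_k-\beta$ are then bounded above. Since the weights are nonincreasing, summation by parts shows that $\sum_{k<K}\alpha_k(\sigma_k-\beta)$ is also bounded above. This contradicts (17), because $A_K\to\infty$. Hence $\limsup\bar\sigma_K\ge1/(2H)$, and (b) follows from (9) and $A_K/K\to0$.

Conversely, if $\alpha_k$ does not tend to $0$, the weights are persistent and Theorem 4.1 contradicts (b). If they are summable, consider the problem of Proposition 4.1. There the right side of (b) is at most $1-3/(8\ell)$, while the left side can be made arbitrarily close to

$$(1+e^{1-\ell})^{-2}\ge1-2e^{1-\ell}.$$

For $\ell\ge5$ we have $2e^{1-\ell}<3/(8\ell)$, so (b) fails. □
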